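# Forecast Encompassing Cycles for the Expected Shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting forecasts by encompassing tests presumes that encompassing never runs in circles. We show that it can for the Expected Shortfall (ES). With linear links, the joint Value at Risk and ES encompassing relation of Dimitriadis and Schnaitmann generates exactly the acyclic graphs, whereas their auxiliary and strict ES relations generate every oriented graph. The cycles occur in Gaussian scale models in which each regression is correctly specified given the two forecasts it compares. We then identify the cause, using unrestricted links, forecasts with finitely many values, and functionals that are continuous along mixtures. In this setting, encompassing is free of cycles if and only if the functional is elicitable on every finite set of distributions. For a non-constant real-valued functional there are only two cases: exactly the acyclic graphs occur, or all oriented graphs do.

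## 1 Introduction

Banking regulation relies on the Expected Shortfall (ES), so competing ES forecasts must be compared. No loss function elicits the ES alone (Weber, 2006; Gneiting, 2011), but loss functions exist for the pair of Value at Risk (VaR) and ES (Fissler and Ziegel, 2016). Dimitriadis and Schnaitmann (2019), henceforth DS, use them to define three kinds of forecast encompassing. All three regress returns on two competing forecasts through a quantile equation and an ES equation. The *joint* variant asks whether the first forecaster receives all the weight in both equations. The *auxiliary* variant asks this of the ES equation only. The *strict* variant does the same, but uses the ES forecasts as regressors in both equations.

Following Giacomini and Komunjer (2005), DS recommend adopting a forecast that encompasses its rival and is not encompassed by it. They apply this rule to all pairs among eight models. This raises a question: can forecast 1 encompass forecast 2, forecast 2 encompass forecast 3, and forecast 3 encompass forecast 1? In the classical theory it cannot, because the encompassing forecast has the smaller expected loss. The auxiliary and strict variants, however, refit the quantile equation for each pair, so no common criterion is evident.

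We determine all possible patterns. Joint encompassing generates exactly the acyclic graphs. Auxiliary and strict encompassing generate every oriented graph, even in a Gaussian scale model and among forecasts that all have the same joint distribution with the return. Each regression in this construction is correctly specified given its own regressors, so neither a richer link nor another loss in the class we consider removes the cycles. Outside scale models, we can prescribe the ES slopes for all subsets of forecasts at once. On the positive side, under the loss that DS mainly use, every cycle contains a forecast that understates risk on average.

We then ask which functionals admit cycles. DS regard loss functions as indispensable for encompassing, although with unrestricted links the concept can be defined without one. We show that their view is right in a precise sense. For functionals that are continuous along mixtures and forecasts with finitely many values, cycles are impossible exactly when the functional is elicitable on every finite set of distributions.

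That encompassing of econometric models need not be transitive is known (Bontemps and Mizon, 2008), but a lack of transitivity does not imply cycles. Dimitriadis, Liu and Schnaitmann (2020) extend the ES tests to constrained links. Wang and Yu (2026) study backtests without VaR forecasts, and Coelho (2026) studies the limits of score comparisons in the tail. We know of no earlier result on the order structure of ES encompassing.

Our realization theorems are analogues of those of McGarvey (1953) and Saari (1989) for voting. The arguments for the *absence* of cycles are close to the consensus theorems of Parikh and Krasucki (1990) and Ménager (2006). Elicitability has been characterized through convex level sets in one dimension (Osband, 1985; Lambert et al., 2008; Steinwart et al., 2014) and through convex analysis in general (Frongillo and Kash, 2021). Our characterization by cycles uses linear duality in the manner of Afriat (1967). The constructions borrow the decomposition of Hoeffding (1948) and the secret sharing scheme of Shamir (1979).

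Section 2 presents the results and Section 3 concludes. Appendix A contains the proofs.

## 2 Theory

Let $Y$ be an integrable return and fix $\alpha\in(0,1/2)$. For a distribution $F$ of $Y$, the function

$$m_F(q)=q-\alpha^{-1}\mathbb E_F(q-Y)_+ \tag{2.1}$$

is concave. Its maximizers are the $\alpha$-quantiles $Q_\alpha$, and its maximum is $ES_\alpha$ (Rockafellar and Uryasev, 2002). We use the losses

$$\rho(y,q,e)=\phi'(e)\big(e-q+\alpha^{-1}(q-y)_+\big)-\phi(e),\qquad e<0, \tag{2.2}$$

with $\phi',\phi''>0$. If the $\alpha$-quantile is unique and the ES is negative, the expected loss is uniquely minimized at $(Q_\alpha,ES_\alpha)$ (Fissler and Ziegel, 2016). The choice $\phi(e)=-\log(-e)$ is the FZ0 loss.

### 2.1 Encompassing Graphs

Forecasters $i=1,\dots,K$ issue bounded forecasts $(q_i,e_i)$, with $e_i$ negative and bounded away from zero. We omit time indices, since our statements concern the distribution of the return and its forecasts. The encompassing regression on a set $S$ of forecasters minimizes

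$$\mathbb E\,\rho\Big(Y,\ \beta_0+\sum_{i\in S}\beta_i r_i,\ \eta_0+\sum_{i\in S}\eta_i e_i\Big). \tag{2.3}$$

Here $r_i=q_i$ for the joint and auxiliary variants, and $r_i=e_i$ for the strict variant. The minimum is over all parameters for which the combined ES is negative and bounded away from zero. The regressors in each equation are assumed to be linearly independent.

We call the regression *correctly specified* if the conditional $\alpha$-quantile given its regressors is unique, and this quantile and the conditional ES have the affine forms in (2.3). Their coefficients are then the unique minimizer for every $\phi$. The conditioning is on the regressors only, not on all available information.

**Definition 2.1 (Encompassing Graph).** Suppose that (2.3) has a unique minimizer for $S=\{i,j\}$. For the joint variant, write $i\to j$ if the optimal combination is $(q_i,e_i)$. For the auxiliary and strict variants, write $i\to j$ if its ES component is $e_i$. These arrows form the *encompassing graph*.

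Such a graph is *oriented*: it never contains both $i\to j$ and $j\to i$. For the joint variant there is exactly one further restriction.

**Theorem 2.2 (Joint Encompassing).** For each loss (2.2), the joint encompassing graphs are exactly the acyclic directed graphs.

### 2.2 Cycles for the Expected Shortfall

We begin with an example that can be checked by hand.

**Example 2.3.** There are four equally likely states. In each, the return takes its usual value, except that with probability $\alpha/2$ it takes its crash value.

| State | Usual | Crash | ES | $e_1$ | $e_2$ | $e_3$ |
|---|---|---|---|---|---|---|
| 0 | −14 | −14 | −14 | −18 | −15 | −16 |
| 1 | −14 | −18 | −16 | −16 | −15 | −16 |
| 2 | −14 | −22 | −18 | −18 | −18 | −16 |
| 3 | 0 | −30 | −15 | −18 | −15 | −15 |

Each pair of forecasts distinguishes three groups of states, so the linear links are saturated and the strict regressions are correctly specified. The pooled states $\{0,3\}$, $\{0,1\}$ and $\{0,2\}$ have ES equal to $-18$, $-15$ and $-16$. Hence

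$$ES_\alpha(Y\mid e_1,e_2)=e_1,\qquad ES_\alpha(Y\mid e_2,e_3)=e_2,\qquad ES_\alpha(Y\mid e_3,e_1)=e_3,$$

and $1\to2\to3\to1$. The cycle arises because pooling states 0 and 3 produces an ES below that of either state.

DS motivate the strict test by pure scale models, in which the true VaR and ES are proportional. This gives no protection when the competing forecasts do not reveal the scale.

**Theorem 2.4 (Gaussian Scale Models).** Let $0<s_-<s_+$, and prescribe real numbers $\lambda_{ij}$ for $1\le i<j\le K$. There is a model $Y=\sigma u$, with $\sigma\in[s_-,s_+]$ and $u\sim\mathcal N(0,1)$ independent of $\sigma$ and the forecasts, with the following properties.

(a) The forecasts $e_1,\dots,e_K$ are independent and take three values each. Each $q_i$ is an affine function of $e_i$, and $e_i<q_i<0$.

(b) The distribution of $(Y,q_i,e_i)$ is the same for all $i$.

(c) For all $i<j$,

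$$Q_\alpha(Y\mid e_i,e_j)=\tfrac12(q_i+q_j),\qquad ES_\alpha(Y\mid e_i,e_j)=\lambda_{ij}e_i+(1-\lambda_{ij})e_j .$$

In particular, every oriented graph is both the auxiliary and the strict encompassing graph of such a model, simultaneously for all losses (2.2).

By (b), the forecasters are equally good under any loss function. Thus even an acyclic pattern of arrows need not reflect a difference in quality. The ES intercepts are zero, so the conclusion also holds if only the slopes are tested, as in the implementation of DS.

A larger sample does not help. For independent draws from this model, the estimated weights are $\sqrt n$-consistent and asymptotically normal (DS, Propositions 2.8 and 2.9), on a compact parameter space that has the minimizer in its interior and keeps the combined ES away from zero. Wald tests with consistent covariance estimates, and with critical values that diverge more slowly than $n$, therefore return the prescribed graph with probability tending to one.

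One might hope that a regression on all forecasts, as in Harvey and Newbold (2000), is at least compatible with the pairwise results. For mean forecasts under squared loss, a forecast that encompasses each rival also receives all the weight in that regression, because the normal equations are the same. No such restriction holds for the ES.

**Theorem 2.5 (Arbitrary Subsets).** For each non-empty $S\subseteq\{1,\dots,K\}$, prescribe a vector $\eta_S\in\mathbb R^S$. There is a model with two-valued forecasts and positive conditional densities in which, for every $S$, the auxiliary and strict regressions on $S$ are correctly specified and have ES slopes $\eta_S$. The ES intercept is zero whenever $|S|=2$ and the two slopes sum to one.

For example, a forecast can be encompassed by each of its rivals and still receive slope one, with all other slopes zero, in the regression on all $K\ge3$ forecasts.

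### 2.3 Ruling Out Cycles

Cycles require miscalibration in a particular direction. Define

$$\kappa_j=\mathbb E\left[\frac{q_j-\alpha^{-1}(q_j-Y)_+}{e_j}\right]-1,$$

where for the strict variant $q_j$ may be any affine function of $e_j$. This is a relative version of the backtest statistic of Acerbi and Szekely (2019). It is positive if realized tail losses exceed the forecast on average. It is zero if $(q_j,e_j)$ is *auto-calibrated*, that is, equal to the VaR and ES of $Y$ given $(q_j,e_j)$.

**Proposition 2.6.** Consider auxiliary or strict encompassing under the FZ0 loss. If $i\to j$, then

$$\kappa_i\ge0\qquad\text{and}\qquad \mathbb E\log(-e_i)<\mathbb E\log(-e_j)+\kappa_j .$$

Hence every cycle contains a forecaster with $\kappa_j>0$. If the regressions along a cycle are correctly specified, then, summing over its arrows,

$$\sum_{i\to j}\mathbb E\Big[\frac{e_i}{e_j}-1-\log\frac{e_i}{e_j}\Big]\le\sum_{i\to j}\kappa_j .$$

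The total disagreement along such a cycle is thus bounded by the total understatement of risk. Auto-calibrated forecasts admit no auxiliary cycle under the FZ0 loss. They admit no strict cycle if each VaR is also affine in the corresponding ES forecast.

A second remedy needs no calibration. If one fixed VaR forecast $\bar q$ is used in the quantile equation of every comparison, then $\mathbb E\rho(Y,\bar q,e_i)$ increases strictly along each arrow.

### 2.4 General Functionals

Let $Y$ now take values in any measurable space. Let $\mathcal P$ be a convex class of distributions and $\Gamma:\mathcal P\to\mathbb R^d$ a functional. We call $\Gamma$ *mixture continuous* if $w\mapsto\Gamma((1-w)F_0+wF_1)$ is continuous on $[0,1]$ for all $F_0,F_1\in\mathcal P$. In this subsection, all forecasts take finitely many values.

**Definition 2.7 (Unrestricted Encompassing).** Write $f\to f'$ if $\mathbb P(f\ne f')>0$, the conditional distributions of $Y$ given $(f,f')$ belong to $\mathcal P$, and $\Gamma(Y\mid f,f')=f$ almost surely.

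For elicitable $\Gamma$, this is Definition 2.2 of DS with the link ranging over all functions of the two forecasts. For the ES, it is strict encompassing with unrestricted links. It involves no loss function.

**Theorem 2.8 (Dichotomy).** Let $\Gamma$ be real-valued, mixture continuous and non-constant.

(a) If all level sets of $\Gamma$ are convex, its encompassing graphs are exactly the acyclic directed graphs.

(b) Otherwise, every oriented graph is an encompassing graph of $\Gamma$.

Thus one non-convex level set already permits every pattern. On the distributions with finite second moments, for instance, the mean falls under (a), while the ES and the variance fall under (b).

In higher dimensions the criterion is different. Call $\Gamma$ *finitely elicitable* if, for each finite $\mathcal P_0\subseteq\mathcal P$, there is a loss $L$ with finite expectations such that

$$\mathbb E_FL(\Gamma(F),Y)<\mathbb E_FL(a,Y)\qquad\text{for all }F\in\mathcal P_0,\ a\in\Gamma(\mathcal P_0)\setminus\{\Gamma(F)\}.$$

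**Theorem 2.9 (Cycles and Elicitability).** A finitely elicitable functional admits no encompassing cycle. Conversely, a mixture continuous functional that admits no encompassing cycle is finitely elicitable.

Elicitability implies finite elicitability. So does elicitability by a lexicographically ordered pair of losses $(L_1,L_2)$, since $L_1+\varepsilon L_2$ works on a finite set for small $\varepsilon>0$. This covers the pair of VaR and CoVaR, which Fissler and Hoga (2024) show to be lexicographically elicitable but not elicitable. In contrast, convex level sets do not suffice when $d=2$, even if an identification function exists.

**Example 2.10.** Let $Y=(A,C)\in\mathbb C^2$ and $\Gamma=\mathbb EA/\mathbb EC$, on the integrable distributions with $\operatorname{Re}\mathbb EC>0$. This functional is identified by the linear condition $\mathbb E[A-\Gamma C]=0$.

Let $X_1,X_2,X_3$ be independent and uniform on the cube roots of unity. Put $c(a,a)=1$ and $c(a,e^{\pm2\pi\mathrm i/3}a)=e^{\pm\pi\mathrm i/3}$. The mean of $c$ over either argument is $2/3$, and $a\,c(a,b)$ is symmetric in $(a,b)$. With indices modulo 3, set

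$$C=\sum_kc(X_k,X_{k+1})-\tfrac43,\qquad A=\sum_kX_k\,c(X_k,X_{k+1})-\tfrac23\sum_kX_k .$$

Given $(X_k,X_{k+1})$, the means of $C$ and $A$ are $c(X_k,X_{k+1})$ and $X_k\,c(X_k,X_{k+1})$. Hence $X_1\to X_2\to X_3\to X_1$.

## 3 Conclusion

Auxiliary and strict ES encompassing describe whether one forecast adds to another within a given pair. They do not rank forecasts, and correct specification of the pairwise regressions does not change this. For selection among several forecasts, cycles are avoided by the joint test, by a common quantile equation, or by the calibration conditions of Section 2.3. Theorems 2.8 and 2.9 show that the difficulty belongs to the functional rather than to a particular test.

Our results describe what can happen in the population. The constructions for arbitrary graphs use small differences between forecasts, although Example 2.3 shows that large differences are possible. We make no claim about how often cycles occur in financial data.

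## Appendix A: Proofs

For distributions $F_0,F_1$, write $F_w=(1-w)F_0+wF_1$. Several proofs construct a pair $(X,B)$ with $B\in\{0,1\}$ and then draw $Y$ from $F_B$. Given any function of $X$, the distribution of $Y$ is then $F_w$, where $w$ is the conditional probability of $B=1$.

**Lemma A.1.** Take an acyclic graph on $\{1,\dots,K\}$, labelled so that $i\to j$ implies $i<j$. Let $w_0\in(0,1)$, and let $s_i>0$ satisfy $s_{i+1}\le s_i/K^2$ and $2Ks_1<\min(w_0,1-w_0)$. There is a pair $(X,B)$ with full support on $\{-1,1\}^K\times\{0,1\}$ such that:

- if $i\to j$, then $\mathbb P(B=1\mid X_i,X_j)=w_0+s_iX_i$;
- if no arrow joins $i$ and $j$, then $X_i,X_j$ are independent and uniform, and $\mathbb P(B=1\mid X_i,X_j)=w_0+s_iX_i+s_jX_j$.

*Proof.* Put

$$\mathbb P(X=x)=2^{-K}\Big(1+\sum_{i\to j}\frac{s_j}{s_i}x_ix_j\Big),\qquad \mathbb P(X=x,B=1)=w_0\,\mathbb P(X=x)+2^{-K}\sum_is_ix_i .$$

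The bracket is at least $1/2$, so all probabilities are positive. Sum over the coordinates other than $i$ and $j$. The second claim is immediate. The first follows from the identity $s_ix_i\big(1+(s_j/s_i)x_ix_j\big)=s_ix_i+s_jx_j$. ∎

**Proof of Theorem 2.2.** If $i\to j$, uniqueness of the minimizer gives $\mathbb E\rho(Y,q_i,e_i)<\mathbb E\rho(Y,q_j,e_j)$. This excludes cycles.

Conversely, apply Lemma A.1 to a given acyclic graph, with $F_0=\mathcal N(0,1)$ and $F_1=\mathcal N(0,4)$. Let $(q_i,e_i)$ be the VaR and ES of $F_{w_0+s_iX_i}$. Both functionals are strictly decreasing in $w$, so $q_i$ and $e_i$ are non-constant affine functions of $X_i$.

If $i\to j$ is a prescribed arrow, then $(q_i,e_i)$ is the conditional VaR and ES given both forecasts. It is therefore the unique optimal combination.

If no arrow joins $i$ and $j$, then $\mathbb P(Y\le q_i\mid X_i,X_j)-\alpha=s_jX_j(F_1-F_0)(q_i)$. Consequently,

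$$\frac{d}{dt}\Big|_{t=0}\mathbb E\rho(Y,q_i+tX_j,e_i)=\frac{s_j}{\alpha}\,\mathbb E\big[\phi'(e_i)(F_1-F_0)(q_i)\big]>0 .$$

Since $q_i+tX_j$ is an admissible combination, $(q_i,e_i)$ is not optimal. The same argument applies to $j$. ∎

For a continuous function $\mu$ on $[s_-,s_+]$ and $u\sim\mathcal N(0,1)$ with distribution function $\Phi$, define

$$A_\mu(q)=\int\Phi(q/s)\,\mu(s)\,ds,\qquad C_\mu(q)=\int\mathbb E(q-su)_+\,\mu(s)\,ds .$$

If $\sigma$ has density $\mu$, then by (2.1) the return $\sigma u$ has VaR $q$ and ES $e$ if and only if

$$A_\mu(q)=\alpha,\qquad C_\mu(q)=\alpha(q-e). \tag{A.1}$$

**Lemma A.2.** For finitely many distinct negative numbers $z_k$, the values $\int\mu$, $A_\mu(z_k)$ and $C_\mu(z_k)$ can be prescribed arbitrarily by the choice of $\mu$.

*Proof.* It suffices to show that the functions $1$, $\Phi(z_k/s)$ and $\mathbb E(z_k-su)_+$ of $s$ are linearly independent, since their Gram matrix is then invertible. The derivatives of the last two are $-z_ks^{-2}\Phi'(z_k/s)$ and $\Phi'(z_k/s)$. In the variable $v=s^{-2}$, these are non-zero multiples of $ve^{-z_k^2v/2}$ and $e^{-z_k^2v/2}$. Such functions are linearly independent on every interval. ∎

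**Proof of Theorem 2.4.** *Step 1: a family of scale densities.* Let $\mu_0$ be the uniform density on $[s_-,s_+]$, and let $e_0<q_0<0$ be the corresponding ES and VaR. By Lemma A.2, choose $\nu_1,\nu_2$ with integral zero whose values $(A(q_0),C(q_0))$ are $(1,0)$ and $(0,1)$.

For $(q,e)$ near $(q_0,e_0)$, the equations (A.1) for $\mu_0+c_1\nu_1+c_2\nu_2$ form a non-singular linear system in $(c_1,c_2)$. Call the resulting function $\mu[q,e]$. It integrates to one and converges uniformly to $\mu_0$ as $(q,e)\to(q_0,e_0)$.

*Step 2: one pair of forecasts.* Let $X_1,\dots,X_K$ be independent and uniform on $\{-1,0,1\}$. For small $\delta,\varepsilon>0$, put

$$q_i=q_0+2\delta X_i,\qquad e_i=e_0+\varepsilon X_i,\qquad z_{ab}=q_0+\delta(a+b).$$

Let $o(a,b)\in\{-1,0,1\}$ be congruent to $b-a$ modulo 3. This array is antisymmetric, and its rows and columns sum to zero.

The pairs with $o(a,b)=1$ are $(-1,0)$, $(0,1)$ and $(1,-1)$, and their values $z_{ab}$ are distinct. Lemma A.2 therefore gives a function $\nu$ with $\int\nu=0$, $A_\nu(z_{ab})=0$ and $C_\nu(z_{ab})=-\alpha(a-b)$ for these three pairs. By antisymmetry,

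$$o(a,b)A_\nu(z_{ab})=0,\qquad o(a,b)C_\nu(z_{ab})=-\alpha(a-b)\qquad\text{for all }a,b .$$

Define

$$\mu^{ij}_{ab}=\mu\big[z_{ab},\,e_0+\tfrac\varepsilon2(a+b)\big]+\varepsilon\big(\lambda_{ij}-\tfrac12\big)\,o(a,b)\,\nu .$$

This function satisfies (A.1) with

$$q=z_{ab},\qquad e=e_0+\varepsilon\big(\lambda_{ij}a+(1-\lambda_{ij})b\big). \tag{A.2}$$

*Step 3: all pairs at once.* The first term of $\mu^{ij}_{ab}$ is symmetric in $(a,b)$, and the second has zero row and column sums. Hence the average of $\mu^{ij}_{ab}$ over $b$ equals the average of $\mu^{ij}_{ba}$ over $b$. This common average $\bar\mu_a$ does not depend on $(i,j)$. Let $\bar\mu$ be the average of the $\bar\mu_a$, and put

$$\mu_X=\bar\mu+\sum_i(\bar\mu_{X_i}-\bar\mu)+\sum_{i<j}\big(\mu^{ij}_{X_iX_j}-\bar\mu_{X_i}-\bar\mu_{X_j}+\bar\mu\big).$$

This function integrates to one. Choosing first $\delta$ and then $\varepsilon$ small makes it uniformly close to $\mu_0$, hence positive, and ensures $e_i<q_i<0$. Let $\sigma$ have conditional density $\mu_X$ given $X$.

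Each summand in the two sums has mean zero in each of its variables. Therefore

$$\mathbb E[\mu_X\mid X_i]=\bar\mu_{X_i},\qquad \mathbb E[\mu_X\mid X_i,X_j]=\mu^{ij}_{X_iX_j}.$$

The first identity gives (b). The second, with (A.2), gives (c).

Both kinds of regression are thus correctly specified. To obtain a given oriented graph, take $\lambda_{ij}=1$ if $i\to j$, take $\lambda_{ij}=0$ if $j\to i$, and take $\lambda_{ij}=1/2$ otherwise. ∎

**Proof of Theorem 2.5.** Let $h$ be a positive continuous density with finite mean and negative $\alpha$-quantile $q_0$, and suppose that $h$ equals a constant $\alpha\gamma$ near $q_0$. Write $e_0$ for its ES and $m_0$ for its function (2.1). Near $q_0$,

$$m_0(q)=e_0-\tfrac\gamma2(q-q_0)^2 .$$

If $D$ is smooth with compact support and $h-\alpha D''>0$, then $h-\alpha D''$ is a density. Integration by parts shows that its function (2.1) is $m_0+D$.

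Let the $X_i$ be independent, with values $t_i$ and $-1/t_i$, mean zero and variance one. Choose the $t_i>0$ algebraically independent. The points

$$z_S(x_S)=q_0+\delta\sum_{i\in S}x_i$$

are then distinct for distinct pairs $(S,x_S)$. Let $\chi$ be smooth with compact support and equal to one near $q_0$. Choose smooth, compactly supported functions $\psi_S$ such that

- $\psi_S$ equals the constant $\eta_S^\top x_S\big/\prod_{i\in S}x_i$ near $z_S(x_S)$, for each $x_S$;
- $\psi_S$ vanishes near all points $z_T(x_T)$ with $T\ne S$.

With $W=\sum_{i=1}^KX_i$, put

$$D_X(q)=\gamma\chi(q)\Big[\delta(q-q_0)W-\tfrac{\delta^2}2(W^2-K)\Big]+\varepsilon\sum_{T\neq\emptyset}\psi_T(q)\prod_{i\in T}X_i .$$

Choose first $\delta$ and then $\varepsilon$ small. Then $h-\alpha D_X''$ is positive, and all points $z_S(x_S)$ lie inside the neighborhood of $q_0$ on which $h$ and $\chi$ are constant. Let $Y$ have this conditional density given $X$.

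Now condition on $X_S$, and write $W_S=\sum_{i\in S}X_i$. Then $W$ becomes $W_S$, and $W^2-K$ becomes $W_S^2-|S|$. The products with $T\not\subseteq S$ vanish. Near $z_S(X_S)$, the function (2.1) of the conditional distribution therefore equals

$$e_0+\tfrac12\gamma\delta^2|S|+\varepsilon\,\eta_S^\top X_S-\tfrac\gamma2\big(q-z_S(X_S)\big)^2 .$$

By concavity this local maximum is global. Hence

$$Q_\alpha(Y\mid X_S)=q_0+\delta W_S,\qquad ES_\alpha(Y\mid X_S)=e_0+\tfrac12\gamma\delta^2|S|+\varepsilon\,\eta_S^\top X_S .$$

The forecasts $q_i=q_0+2\delta X_i$ and $e_i=e_0+\gamma\delta^2+\varepsilon X_i$ have all the stated properties. ∎

**Proof of Proposition 2.6.** Write $Z(q)=q-\alpha^{-1}(q-Y)_+$. The FZ0 loss is $Z(q)/e-1+\log(-e)$, so

$$\mathbb E\rho(Y,q_j,e_j)=\mathbb E\log(-e_j)+\kappa_j .$$

Let $i\to j$, with optimal combination $(q^*,e_i)$. The combinations $(q^*,ce_i)$ are admissible for $c>0$, and the first-order condition at $c=1$ gives $\mathbb E[Z(q^*)/e_i]=1$. The minimal loss is therefore $\mathbb E\log(-e_i)$.

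Comparison with $(q_i,e_i)$ gives $\kappa_i\ge0$. Comparison with $(q_j,e_j)$, together with uniqueness, gives the strict inequality. Summing it around a cycle yields $\sum\kappa_j>0$.

Under correct specification, (2.1) shows that the conditional mean of $Z(q_j)$ given the regressors is at most $e_i$. Since $e_j<0$, it follows that $\kappa_j\ge\mathbb E[e_i/e_j]-1$. Sum this around the cycle, and note that the terms $\log(e_i/e_j)$ sum to zero. ∎

**Proof of Theorem 2.8(a).** A continuous function on an interval whose level sets are intervals is monotone. Thus $\Gamma$ is monotone along every segment, and the sets $\{\Gamma\le t\}$ and $\{\Gamma>t\}$ are convex.

Suppose that $f_1\to\dots\to f_K\to f_{K+1}=f_1$. Choose $t$ such that, with positive probability, exactly one of $f_1,f_2$ exceeds $t$. Each realization of the closed sequence crosses $t$ upwards as often as downwards. Hence

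$$\sum_i\mathbb P(Y\in\cdot\,,\ f_i\le t<f_{i+1})=\sum_i\mathbb P(Y\in\cdot\,,\ f_{i+1}\le t<f_i),$$

and this measure is non-zero. After normalization, the left side is a finite mixture of distributions with $\Gamma\le t$. The right side is a finite mixture of distributions with $\Gamma>t$. This is a contradiction.

For the converse, choose a segment on which $\tau(w)=\Gamma(F_w)$ is not constant. Let $I$ be the set of points of $(0,1)$ that have no neighborhood on which $\tau$ is constant. By continuity, $I$ is non-empty and has no isolated points. We can thus apply Lemma A.1 with $w_0\in I$ and with each $s_i$ chosen so that $w_0+s_i$ or $w_0-s_i$ belongs to $I$.

Put $f_i=\tau(w_0+s_iX_i)$. Since $\tau$ is monotone and $w_0\in I$, the forecast $f_i$ determines $X_i$. Every prescribed arrow then holds by Lemma A.1. If no arrow joins $i$ and $j$, fix the value of $X_i$ with $w_0+s_iX_i\in I$. Then $\tau(w_0+s_iX_i+s_jX_j)$ depends on $X_j$, so $f_i\to f_j$ fails. By symmetry, so does $f_j\to f_i$. ∎

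**Proof of Theorem 2.8(b).** There is a segment on which $\tau(w)=\Gamma(F_w)$ is non-constant and $\tau(0)=\tau(1)$. Replacing $\Gamma$ by $-\Gamma$ if necessary, assume that $\max\tau>\tau(0)$.

For $t\in(\tau(0),\max\tau)$, let $w_-(t)$ and $w_+(t)$ be the smallest and largest solutions of $\tau(w)=t$. Then $0<w_-(t)<w_+(t)<1$. Both functions are monotone, so they have a common point of continuity $t^*$.

*Step 1: a model in which every pair has the same functional value.* Let $p>\max(K,4)$ be prime. For $\zeta\in\mathbb Z_p$, put $w(\zeta)=w_-(t^*)$ if $\zeta\in\{0,1\}$, and $w(\zeta)=w_+(t^*)$ otherwise. Let $\bar w$ be the average of $w$.

Draw $\zeta$ and $R$ independently and uniformly from $\mathbb Z_p$. Choose $\xi>0$ so small that $(w(\zeta)-\xi\bar w)/(1-\xi)$ always lies in $(0,1)$, and let $B=1$ with this probability. With probability $1-\xi$, set $X_i=\zeta+iR$ for all $i$. Otherwise, draw $X$ uniformly from $\mathbb Z_p^K$, independently of $B$.

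The pair $(X,B)$ has full support. Each $(X_i,X_j)$ is uniform, and

$$\mathbb P(B=1\mid X_i=a,X_j=b)=k^0_{ab}:=w\Big(\frac{ja-ib}{j-i}\Big).$$

In particular, $\Gamma(Y\mid X_i,X_j)=t^*$ for every pair.

*Step 2: creating one arrow.* Take distinct values $t_a$, $a\in\mathbb Z_p$, close to $t^*$, and fix a prescribed arrow $i\to j$. Call the cell $(a,b)$ *low* if $k^0_{ab}=w_-(t^*)$, and *high* otherwise. Put $k_{ab}=w_-(t_a)$ on low cells and $k_{ab}=w_+(t_a)$ on high cells.

We seek an array $\pi$ close to the constant array $p^{-2}$ such that

- all rows and columns of $(\pi_{ab})$ sum to $1/p$;
- all rows and columns of $(\pi_{ab}k_{ab})$ sum to $\bar w/p$.

These sums define a linear map $M_k$ of $\pi$. It takes values in the space $V$ of lists of sums for which, in each of the two arrays, the row total equals the column total. The constant array solves the system for $k=k^0$. We claim that $M_{k^0}$ is onto $V$.

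Since $w_-(t^*)\ne w_+(t^*)$, the claim says that row and column sums with equal totals can be prescribed separately on the low cells and on the high cells. By a spanning tree argument, this holds if each set of cells forms a connected bipartite graph between rows and columns.

Both $\{0,1\}$ and its complement contain two consecutive residues. Increasing $a$ by $(j-i)/j$ increases $(ja-ib)/(j-i)$ by one. Hence, in each of the two graphs, rows $a$ and $a+(j-i)/j$ have a common neighbor. This non-zero step generates $\mathbb Z_p$, and every column has a neighbor. Both graphs are therefore connected, which proves the claim.

As the $t_a$ tend to $t^*$, we have $k\to k^0$. Thus $M_k$ is eventually onto $V$, and the system has solutions $\pi$ that converge to the constant array.

*Step 3: creating all arrows.* Define

$$\Delta_{ij}(a,b,1)=\pi_{ab}k_{ab}-p^{-2}k^0_{ab},\qquad \Delta_{ij}(a,b,0)=\pi_{ab}(1-k_{ab})-p^{-2}(1-k^0_{ab}).$$

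For each value of the last argument, $\Delta_{ij}$ sums to zero over $a$ and over $b$. Adding $p^{2-K}\Delta_{ij}(x_i,x_j,B)$ to the distribution of $(X,B)$ therefore changes the distribution of $(X_i,X_j,B)$ by $\Delta_{ij}$. It leaves the corresponding distribution of every other pair unchanged.

Make this addition for all prescribed arrows. If the $t_a$ are close enough to $t^*$, all probabilities remain positive. Put $f_i=t_{X_i}$.

For a prescribed arrow, $\Gamma(Y\mid f_i,f_j)=\tau(k_{X_iX_j})=f_i$, and $f_i\neq f_j$ with positive probability. For a pair without an arrow, this functional is the constant $t^*$, which equals neither forecast almost surely. ∎

**Proof of Theorem 2.9.** Suppose that $\Gamma$ is finitely elicitable and that a cycle exists. The conditional distributions of $Y$ given adjacent forecasts form a finite set $\mathcal P_0$, and all forecasts take values in $\Gamma(\mathcal P_0)$. For the corresponding loss, $f\to f'$ implies $\mathbb EL(f,Y)<\mathbb EL(f',Y)$. This is impossible around a cycle.

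For the converse, let $\Gamma$ be mixture continuous and admit no cycle.

*Step 1: the level sets are convex.* Otherwise there are $F_0,F_1$ with $\Gamma(F_0)=\Gamma(F_1)=a$ such that $\Gamma$ is not constant between them. By continuity, there are $0<w<w'<1$ with $b=\Gamma(F_w)\ne a$ and $b'=\Gamma(F_{w'})\ne a$.

Take three states in which $Y$ has distributions $F_0$, $F_1$ and $F_w$, with probabilities proportional to $1-w$, $w$ and $r$. Choose $r>0$ with $w(1+r)/(w+r)=w'$. Pooling the first two states then gives $F_w$, and pooling the last two gives $F_{w'}$. The forecasts

$$f_1=(a,a,b),\qquad f_2=(a,b',b'),\qquad f_3=(b,b,b),$$

listed by state, satisfy $f_1\to f_2\to f_3\to f_1$. This is a contradiction.

*Step 2: duality.* Suppose that no suitable loss exists for some finite set $\{G_1,\dots,G_N\}\subseteq\mathcal P$. Put $a_k=\Gamma(G_k)$ and $\mathcal A=\{a_1,\dots,a_N\}$. As $L$ ranges over the bounded measurable losses, the vectors

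$$\Big(\mathbb E_{G_k}\big[L(b,Y)-L(a_k,Y)\big]\Big)_{k\le N,\ b\in\mathcal A\setminus\{a_k\}}$$

form a linear subspace that misses the open positive orthant. By separation, some non-zero vector $(\lambda_{kb})$ with non-negative entries is orthogonal to this subspace. For $a\ne b$, put

$$\mu_{ab}=\sum_{k:\,a_k=a}\lambda_{kb}G_k ,$$

scaled so that these measures have total mass one. Orthogonality for all $L$ means that

$$\sum_b\mu_{ab}=\sum_b\mu_{ba}\qquad\text{for every }a\in\mathcal A. \tag{A.3}$$

By Step 1, each non-zero $\mu_{ab}$, once normalized, has functional value $a$.

*Step 3: closing the cycle.* Take densities with respect to $\sum_kG_k$. By (A.3), at almost every $y$ they form a non-negative circulation on the complete directed graph on $\mathcal A$.

Go through the finitely many simple cycles $c$ of this graph in a fixed order. For each, subtract from all its edges the pointwise minimum of the remaining densities along $c$. These operations are measurable and preserve non-negativity and (A.3). At the end, the remaining circulation has no cycle in its support, so it is zero. We thus obtain measures $\nu_c$ with

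$$\mu_{ab}=\sum_{c\ni(a,b)}\nu_c .$$

Draw a cycle $c$, a starting vertex on $c$, and $Y$, giving weight $\nu_c(dy)$ to each starting vertex. The total weight is one. Let $f_i$ be the vertex reached after $i$ steps along $c$. Then, for every $i$,

$$\mathbb P(f_i=a,\ f_{i+1}=b,\ Y\in\cdot\,)=\mu_{ab},$$

so $f_i\to f_{i+1}$. Every cycle length divides $|\mathcal A|!$, so $f_{1+|\mathcal A|!}=f_1$. This is an encompassing cycle, contrary to the assumption. ∎
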